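# Neural Diffusion Models Adapt to Incoherent Superpositions of Independent Low-Dimensional Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Without smoothness, guarantees for diffusion models on low-dimensional multi-modal data ask for a number of samples exponential in the dimension of the support. At that cost, copying the training set is equally accurate. We show that ReLU score networks can do exponentially better when the data are a sum of $m\le d$ independent sources in $\mathbb R^d$. Each source has an arbitrary law on the unit balls of $M$ subspaces of dimension $k$, or on any set with comparable covering numbers. The sum can therefore have $M^m$ modes of dimension $mk$. We assume a restricted isometry condition between the sources, with constant at most a small multiple of $1/\log n$. Random subspaces satisfy it when $d\gtrsim m(k+\log M)\log^2 n$. Then global minimizers of a sparsity-penalized denoising score matching loss on $n$ samples, run through a discretized sampler, achieve expected $W_1$ error $\widetilde O\big(d^3(M/n)^{1/\max\{k,4\}}\big)$. The estimator uses only $d$ and $n$. For $k\ge4$ the exponent is that of a single source and is minimax optimal. In contrast, for uniform sources on such random subspaces, Gaussian kernel estimators need $2^{\Omega(mk)}$ samples at every bandwidth. Perturbing the target by $\eta$ in $W_2$ adds $\widetilde O(d\eta)$ to the error.

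## 1. Introduction

Score-based diffusion models (Ho et al., 2020; Song et al., 2021) learn to remove Gaussian noise from data, and generate by denoising pure noise. Their success in high dimension is usually attributed to low-dimensional, multi-modal structure. Wu & Cai (2026a,b) model this structure by a distribution on a union of $k$-dimensional subspaces, with no smoothness. For kernel and neural score estimators respectively, they give the sample requirement

$$n\asymp\varepsilon^{-k}\tag{1}$$

for $W_1$ accuracy $\varepsilon$, when $k\ge 3$ and up to logarithmic factors.

Such a bound leaves two things unexplained. Estimated intrinsic dimensions of image datasets are in the tens (Pope et al., 2021), where (1) is out of reach. Moreover, the empirical measure already attains (1) (Weed & Bach, 2019). The bound thus cannot distinguish a network that has learned the structure from one that replays its training set.

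**Exploiting independence.** To describe data near a union of subspaces, Wu & Cai (2026b) add an independent random vector to the signal and treat it as an error. We treat independent addition as the structure itself. An observation is a *superposition*

$$X=Z_1+\dots+Z_m,$$

where each independent source $Z_j$ is low-dimensional and multi-modal. If each source lives on $M$ subspaces of dimension $k$, then $X$ lives on $M^m$ subspaces of dimension $mk$, and (1) becomes $\varepsilon^{-mk}$. A training set of polynomial size can miss almost every mode. We ask whether a generic score network, which sees only the sums, can still learn the whole distribution.

### 1.1. Main contribution

We answer this question affirmatively for incoherent sources. Suppose that $m\le d$, that each source lies in the unit ball, and that the sources satisfy a restricted isometry condition with constant $\delta\le c_0/\log n$. Theorem 3.2 shows that penalized denoising score matching over sparse feedforward ReLU networks, solved to global optimality, yields a sampler with

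$$\mathbb E\,W_1(\widehat p,p^\star)\lesssim d\Big(\frac{d^8M}{n}\Big)^{1/(k\vee4)}\log^5n .$$

The number of sources does not appear. For fixed $k$, the sample complexity is polynomial in $d$, $M$ and $1/\varepsilon$, even when the support has dimension $d/\mathrm{polylog}(d)$ and exponentially many modes. For $k\ge4$, the exponent $1/k$ is optimal.

Memorization cannot achieve this. For uniform sources, Proposition 3.3 shows that any accurate sampler must generate points far from its training set, unless $n$ is exponential in $mk$. In this regime the trained model generates new samples with the correct law. Theorem 3.4 extends the upper bound to any target that is close to a superposition in $W_2$.

The difficulty is that the score of a superposition does not split over the sources. When $Mk\ge d$, each source alone can span $\mathbb R^d$, so no linear change of variables separates them. Evaluating the score is a posterior inference problem with $m$ interacting, multi-modal variables. We show that a ReLU network can solve it with size *linear* in the covering number of one source.

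### 1.2. Related works

**Diffusion models under low-dimensional structures.** Intrinsic-dimensional rates are available for subspaces and manifolds (Oko et al., 2023; Azangulov et al., 2024), stratified spaces (Martinez et al., 2026), and general measures of low Wasserstein dimension (Chakraborty et al., 2026). On a superposition, the dimension entering these results is $mk$. Shen et al. (2026) obtain novel samples from smoothness of the support, but for a target other than the data law.

**Independence and factorization.** The closest statistical results are the following.

- Boffi et al. (2025) treat independent components with Lipschitz scores under orthogonal mixing, where the score is a sum of low-dimensional scores.
- Kwon et al. (2025) and Fan et al. (2025) treat smooth densities that factor over small groups of observed coordinates.
- Mei & Wu (2023) bound score approximation error by unrolling an inference algorithm, with sparse coding among their examples. They assume that a variational approximation is consistent, and their bound retains a variational error that does not decrease with $n$.

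We adopt the unrolling viewpoint of Mei & Wu. To our knowledge, Theorem 3.2 is the first guarantee with the single-source exponent for overcomplete, nonsmooth superpositions.

**Posterior sampling.** Efficient posterior samplers for sparse linear models are known (Kumar et al., 2025), including with nearly optimal measurement counts for Bernoulli–Gaussian priors (Lee et al., 2026). Like Kumar et al., we first localize the posterior and then sample it. We need arbitrary multi-dimensional sources and a procedure that a ReLU network can execute, so we prove this ingredient from scratch. Our mixing estimate uses the Bochner method of Boudou et al. (2006). Wang (2026) uses that method, with a two-spin estimate, for Ising models.

### 1.3. Notation and organization

**Notation.** Throughout, $n\ge3$, $\ell:=\log n$ and $\rho:=6\sqrt{d\ell}$. The symbols $c,C,n_0$ and $\lesssim$ involve absolute constants only. We write $\mathbb B$ for the centered ball of radius $d$ in $\mathbb R^d$, and $\mathsf{clip}$ for Euclidean projection onto the centered ball of radius $\rho$. For $\xi\sim\mathcal N(0,I_d)$, Gaussian concentration gives

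$$\mathbb P(\|\xi\|>\rho)\le n^{-12},\qquad \mathbb E\|\xi-\mathsf{clip}(\xi)\|^2\le 1/n.\tag{2}$$

**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 outlines the analysis. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2. Problem formulation

### 2.1. Preliminaries

**Forward process.** For $X\sim q$, let $q_\sigma$ be the law of $X+\sigma\xi$. These are the Ornstein–Uhlenbeck marginals up to rescaling. We work with the normalized score

$$g^q(y,\sigma):=\mathbb E[\xi\mid X+\sigma\xi=y]=-\sigma\nabla\log q_\sigma(y).$$

**Reverse process.** Let $U_\gamma=\gamma X+B_\gamma$, where $B$ is a Brownian motion. Then $U_\gamma/\gamma\sim q_\sigma$ with $\sigma=\gamma^{-1/2}$. The process $U$ is Markov and solves

$$\mathrm dU_\gamma=\mathbb E[X\mid U_\gamma]\,\mathrm d\gamma+\mathrm dW_\gamma\tag{3}$$

for another Brownian motion $W$.

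**Sampling procedure.** Set $K=2\lceil\log_2n\rceil$ and $\bar\sigma_b=2^{K/2+1-b}$. Let $I=\lceil\sqrt n\rceil$, and define $\lambda$ by $(1+\lambda)^I=4$, so that $\lambda I\le3$. Block $b\in[K]$ consists of the noise levels

$$\Sigma_b=\{\bar\sigma_b(1+\lambda)^{-i/2}:0\le i<I\}\subset(\bar\sigma_b/2,\bar\sigma_b].$$

All levels lie between $1/(2n)$ and $2n$. The sampler is the Euler scheme for (3), written in the variable $U_\gamma/\gamma$.

> **Algorithm 1.** Input: score estimates $g_1,\dots,g_K$.
> 1. Draw $y\sim\mathcal N(0,\bar\sigma_1^2I_d)$.
> 2. For $b=1,\dots,K$ and $\sigma\in\Sigma_b$ in decreasing order, draw a fresh $\xi$ and set
> $$y\leftarrow y-\frac{\lambda\sigma}{1+\lambda}g_b(y,\sigma)+\frac{\sqrt\lambda\,\sigma}{1+\lambda}\xi .$$
> 3. Output the projection of $y$ onto $\mathbb B$.

**Score matching.** Given independent training points $X^{(1)},\dots,X^{(n)}\sim q$, the denoising score matching loss on block $b$ is

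$$\widehat{\mathcal L}_b(g)=\frac1{nI}\sum_{i=1}^n\sum_{\sigma\in\Sigma_b}\mathbb E_\xi\|g(X^{(i)}+\sigma\xi,\sigma)-\xi\|^2 .$$

Up to a constant independent of $g$, its expectation is the score error (Vincent, 2011)

$$\mathcal E^q_b(g):=\frac1I\sum_{\sigma\in\Sigma_b}\mathbb E_{Y\sim q_\sigma}\|g(Y,\sigma)-g^q(Y,\sigma)\|^2 .$$

### 2.2. Assumptions

**Assumption 2.1 (Superposition).** The target $p^\star$ is the law of $Z_1+\dots+Z_m$, where $m\le d$ and the $Z_j\sim p_j$ are independent. Each $p_j$ is supported on a compact subset $\mathcal M_j$ of the unit ball. For some $M,k\ge1$ and every $h\in(0,1]$, each $\mathcal M_j$ is covered by at most $M(3/h)^k$ balls of radius $h$ centered in $\mathcal M_j$.

The union of the unit balls of $M$ subspaces of dimension at most $k$ satisfies the covering condition. Curved and fractal sets are also allowed. Nothing is assumed about densities, mode weights, or separation between the modes of one source.

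A *chord* of a set is a difference of two of its points.

**Assumption 2.2 (Incoherence).** For some $\delta\in[0,1]$, every choice of chords $u_j$ of $\mathcal M_j$, and every $\theta\in\mathbb R^m$,

$$\Big|\sum_{i\ne j}\theta_i\theta_j\langle u_i,u_j\rangle\Big|\le\delta\sum_j\theta_j^2\|u_j\|^2 .$$

This is a restricted isometry condition. It holds with $\delta=0$ when $m=1$. It says that the off-diagonal Gram matrix of normalized chords has operator norm at most $\delta$. Each row then has Euclidean norm at most $\delta$, so

$$\sum_{j\ne i}\langle u_i,u_j\rangle^2\le\delta^2\|u_i\|^2\max_{j\ne i}\|u_j\|^2.\tag{4}$$

*Remark 2.3 (Random subspaces).* Let each $\mathcal M_j$ lie in $M$ subspaces, each spanned by an independent Gaussian $d\times k$ matrix. If $d\ge C\delta^{-2}m(k+\log M)$, then Assumption 2.2 holds with probability at least $1-2e^{-c\delta^2d}$.

To see this, note that a chord lies in the sum of two subspaces of its source. For each of the at most $M^{2m}$ choices, concatenate the corresponding matrices and divide by $\sqrt d$. The result has at most $2mk$ columns. Its singular values lie in $[1-\delta/8,1+\delta/8]$ except with probability $2e^{-\delta^2d/512}$ (Davidson & Szarek, 2001). A union bound finishes the argument.

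## 3. Main results

**Sparse ReLU networks.** Let $\mathcal{NN}(L,S,B)$ be the class of feedforward ReLU networks $\phi:\mathbb R^{d+2}\to\mathbb R^d$ with depth at most $L$ and at most $S$ nonzero weights and biases, each bounded by $B$ in magnitude. Write $|\phi|_0$ for the number of nonzero parameters. A network defines the score estimate

$$g_\phi(y,\sigma):=\mathsf{clip}\Big(\frac{y-\phi(y,\sigma,\sigma^2)}{\sigma}\Big).$$

We fix

$$L=\lceil C_1d^2\ell^3\rceil,\qquad B=n^{C_1},\qquad\kappa=C_2d^3\ell^5,$$

where $C_1$, and then $C_2$, are sufficiently large absolute constants. Below, $c_0>0$ is a sufficiently small absolute constant.

### 3.1. Score approximation error

Define a resolution and a single-source covering bound for block $b$:

$$h_b:=1\wedge\frac{\bar\sigma_b}{840\sqrt{d\ell}},\qquad N_b:=M(3/h_b)^k .$$

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold with $\delta\le c_0/\ell$, and let $n\ge n_0\vee d\vee N_b$. For every integer $R\in[1,n]$ there is a network $\phi\in\mathcal{NN}(L,\,CRN_bd^4\ell^4,\,B)$ with*

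$$\mathcal E_b^{p^\star}(g_\phi)\le 2d/R .$$

The size is linear in $N_b$, whereas a table over all combinations of cells would have $N_b^m$ entries.

### 3.2. Statistical convergence rate

**Piecewise penalized estimator.** Project the training points onto $\mathbb B$, which has no effect under Assumption 2.1. For each block, take a measurable minimizer

$$\widehat\phi_b\in\operatorname*{argmin}_{\phi\in\mathcal{NN}(L,n,B)}\Big\{\widehat{\mathcal L}_b(g_\phi)+\frac{\kappa|\phi|_0}{n}\Big\}.\tag{5}$$

Let $\widehat p$ be the output law of Algorithm 1 with $g_b=g_{\widehat\phi_b}$. The procedure depends only on $d$ and $n$. Generating one sample takes $O(\sqrt n\log n)$ network evaluations.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold with $\delta\le c_0/\log n$. Then*

$$\mathbb E\,W_1(\widehat p,p^\star)\le Cd\Big(\frac{d^8M}{n}\Big)^{1/(k\vee4)}\log^5n .$$

We note two consequences.

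- *Sample complexity.* For fixed $k$, accuracy $\varepsilon$ is reached with $n=\widetilde O\big(d^8M(d/\varepsilon)^{k\vee4}\big)$, provided the condition on $\delta$ holds at this $n$.
- *Optimal exponent.* For integer $4\le k\le d$, the model contains every law on a $k$-dimensional unit ball, by setting the other sources to zero. On that class every estimator has worst-case risk at least $c_kn^{-1/k}$ (Chewi et al., 2024, Chapter 2).

The next result shows that memorization and kernel smoothing cannot match Theorem 3.2.

**Proposition 3.3.** *Let each $p_j$ be a mixture of uniform laws on the unit balls of $M$ subspaces of dimension $k$. Suppose Assumption 2.2 holds with $\delta\le1/2$. For every set $\mathcal S$ of $n$ points and every law $\mu$,*

$$\mathbb E_{Y\sim\mu}\operatorname{dist}(Y,\mathcal S)+W_1(\mu,p^\star)\ge\frac{\sqrt m}{7}(2n)^{-1/(mk)}.\tag{6}$$

*If also $d\ge32m(k+\log M)$, then every mixture $\mu$ of $n$ Gaussians with a common covariance $\tau^2I_d$, $\tau\ge0$, satisfies*

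$$W_1(\mu,p^\star)\ge\frac{\sqrt m}{21}(2n)^{-1/(mk)}.$$

The second statement covers the exact reverse process of the empirical measure, stopped at any time.

For a concrete comparison, fix $k\ge4$. Take uniform sources on random subspaces with $M=d^2$, $m=\lfloor d/\log^4d\rfloor$ and $n=d^{10+2k}$. For large $d$, Remark 2.3 gives the required incoherence with high probability. The diffusion model then has error $\widetilde O(1/d)$. Every Gaussian kernel estimator has error at least $\sqrt m/42$, which is of the order of $\|X\|$. By (6), the samples of the diffusion model lie at expected distance at least $\sqrt m/14-o(1)$ from the training set.

### 3.3. Extension to near-superposition distributions

Independence and low dimensionality need only hold approximately.

**Theorem 3.4.** *Let $p^\star$ satisfy the hypotheses of Theorem 3.2, and let $q^\star$ be any law with $W_2(q^\star,p^\star)\le\eta$. Train (5) on $n$ samples from $q^\star$, and let $\widehat q$ be the resulting output law. Then*

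$$\mathbb E\,W_1(\widehat q,q^\star)\le Cd\Big(\frac{d^8M}{n}\Big)^{1/(k\vee4)}\log^5n+Cd\,\eta\log^2n .$$

The perturbation may depend on the signal, and the estimator does not know $\eta$. The bound is linear in $\eta$. For $m=1$, this compares with the $\sqrt\eta$ term given by Wu & Cai (2026b) for fully connected networks.

## 4. Analysis

**Proof sketch of Proposition 3.1.** The score is determined by the posterior mean of $X$, which we approximate by averaging $R$ posterior samples. The posterior may be highly multi-modal. However, it is easy to sample once each source is confined to a window only slightly wider than the noise.

**Lemma 4.1.** *Suppose Assumption 2.2 holds. Let $\mathcal W_j\subseteq\mathcal M_j$ be Borel sets of positive $p_j$-mass and diameter at most $D$. For $y\in\mathbb R^d$ and $s>0$, let*

$$\pi(\mathrm dz)\propto\exp\Big(-\frac{\|y-\sum_jz_j\|^2}{2s^2}\Big)\prod_j\mathbb 1_{\mathcal W_j}(z_j)\,p_j(\mathrm dz_j).\tag{7}$$

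*If $\beta:=\delta D^2/s^2$ is at most a small absolute constant, then the following hold.*

*(a) The random-scan Gibbs sampler for $\pi$ has spectral gap at least $1/(2m)$.*

*(b) Suppose changing coordinate $j$ within $\mathcal W_j$ changes $f$ by at most $c_j$, and $\sum_jc_j^2\le v^2$. For independent $z,z'\sim\pi$ and $\theta>0$,*

$$\mathbb P\big(f(z)-f(z')>\theta v\big)\le16e^{-\theta}.$$

We find the windows by working from coarse noise to fine noise. Given a posterior sample at one level, part (b) shows that subtracting the other sources leaves little interference in any relevant direction. A nearest-neighbor search then locates each source at the next level. Each Gibbs update is an argmax of affine functions with suitable random offsets. After the randomness is fixed, a ReLU network executes the procedure exactly on most inputs.

**Proof sketch of Theorem 3.2.** Two statements convert approximation into sampling error. Both follow established arguments. The first uses Bernstein's inequality. The second combines the dyadic interpolation of Oko et al. (2023) with a martingale discretization estimate in the style of Benton et al. (2024).

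**Proposition 4.2.** *Let the training law $q$ be supported on $\mathbb B$, and let $n\ge n_0\vee d$. For every $\phi\in\mathcal{NN}(L,n,B)$,*

$$\mathbb E\,\mathcal E^q_b(g_{\widehat\phi_b})\le3\,\mathcal E_b^q(g_\phi)+5\kappa(|\phi|_0+1)/n .$$

**Proposition 4.3.** *Let $q$ be supported on $\mathbb B$, and let $\|g_b\|\le\rho$ everywhere. The output law $\widehat q$ of Algorithm 1 satisfies*

$$W_1(\widehat q,q)\lesssim\sum_{b=1}^K(d\wedge\bar\sigma_b\rho)\Big(1\wedge\sqrt{\mathcal E_b^q(g_b)+d/\sqrt n}\Big)+\frac{d^2}n .$$

Suppress factors of $d$, $M$ and $\ell$. Balancing $1/R$ against $RN_b/n$ makes block $b$ contribute $\bar\sigma_b\big(1\wedge(\bar\sigma_b^{-k}/n)^{1/4}\big)$ when $\bar\sigma_b\le1$. For $k\ge4$ this is at most $n^{-1/k}$. The cost of averaging posterior samples therefore does not affect the final exponent.

**Proof sketch of Theorem 3.4.** We transfer the approximation bound to the perturbed law.

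**Lemma 4.4.** *If $W_2(p,q)\le\eta$ and $\|g\|\le\rho$ everywhere, then*

$$\mathcal E_b^q(g)\lesssim\mathcal E_b^p(g)+\rho^2\eta^2/\bar\sigma_b^2+1/n.$$

## 5. Discussion

For incoherent superpositions with $k\ge4$, the statistical exponent of a neural diffusion model is set by one source rather than by the support. The network needs neither source labels nor an architecture designed for the model.

The result has several limits. The condition $\delta\le c_0/\log n$ means that, for a fixed geometry with $\delta>0$, the theorem covers sample sizes up to $e^{c_0/\delta}$. We do not know whether a small constant $\delta$ suffices for all $n$ with the same polynomial factors. For $k\le3$ we obtain only the exponent $1/4$, and we have not optimized the powers of $d$. Finally, (5) is a global minimization over sparse networks. Sampling from the trained model takes polynomial time, but we make no such claim about training.

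## A. Proof of Theorems and Propositions

### A.1. Proof of Theorems 3.2 and 3.4

Theorem 3.2 is the case $\eta=0$. Let $q$ be the image of $q^\star$ under projection onto $\mathbb B$. The projection is 1-Lipschitz and fixes the support of $p^\star$. Hence $W_2(q,p^\star)\le\eta$ and $W_1(q,q^\star)\le\eta$, and it suffices to bound $W_1(\widehat q,q)$, which is at most $2d$.

Assumption 2.1 persists when $k$ increases, so we take $k\ge4$. We may assume $n\ge n_0\vee d^8$, since otherwise the claimed bound exceeds $2d$ for large $C$.

Let $x_b:=d^8\ell^9N_b/n$. If $x_b\le1$, apply Proposition 3.1 with $R=\lceil d/\sqrt{x_b}\rceil\le n$. This gives a network with

$$\mathcal E_b^{p^\star}(g_\phi)\le2\sqrt{x_b},\qquad|\phi|_0\le\frac{Cn\sqrt{x_b}}{d^3\ell^5}\le n .$$

Both $\kappa/n$ and $d/\sqrt n$ are $O(\sqrt{x_b})$. Lemma 4.4 and Proposition 4.2 therefore give

$$\mathbb E\,\mathcal E_b^q(g_{\widehat\phi_b})+d/\sqrt n\lesssim\sqrt{x_b}+\rho^2\eta^2/\bar\sigma_b^2 .$$

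By Jensen's inequality and $x_b^{1/4}\le x_b^{1/k}$,

$$\mathbb E\Big[1\wedge\sqrt{\mathcal E_b^q(g_{\widehat\phi_b})+d/\sqrt n}\Big]\lesssim x_b^{1/k}+\rho\eta/\bar\sigma_b .$$

This last inequality is trivially true when $x_b>1$.

Now $x_b^{1/k}=(3/h_b)(d^8\ell^9M/n)^{1/k}$. Also $(d\wedge\bar\sigma_b\rho)/h_b\lesssim d\ell$, as one sees by checking the two cases in the definition of $h_b$. Summing over the $K\lesssim\ell$ blocks in Proposition 4.3,

$$\mathbb E\,W_1(\widehat q,q)\lesssim d\ell^2\Big(\frac{d^8\ell^9M}{n}\Big)^{1/k}+d\ell^2\eta+\frac{d^2}n .$$

The first term dominates the last, and $2+9/k\le5$. ∎

### A.2. Proof of Proposition 3.1

Fix the block $b$, write $h=h_b$ and $N=N_b$, and fix $\sigma\in\Sigma_b$. The input is $y=\sum_jZ_j+\sigma\xi$. The construction uses the true laws $p_j$, which is permitted because it only supplies a comparison network.

**Step 1: a posterior sampler.** Partition each $\mathcal M_j$ into at most $N$ Borel *cells*, each within distance $h$ of its own *center* in $\mathcal M_j$. Call a cell and its center *heavy* if the cell has $p_j$-mass at least $n^{-10}$.

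Let $J=\lceil\log_2(2n)\rceil$. For $0\le t\le J$, set

$$s_t=2^{J-t}\sigma,\qquad\bar s_t=2^{J-t}\bar\sigma_b\in[s_t,2s_t].$$

Then $1\le s_0\le8n^2$ and $h\le s_t$.

Choose radii $r_t\in[17\bar s_t\sqrt\ell,\,34\bar s_t\sqrt\ell]$ such that no squared distance between two centers of one source lies in $(r_t^2,r_t^2+n^{-6})$. This is possible because there are at most $mN^2\le n^3$ such distances. They exclude values of $r_t^2$ of total measure at most $n^{-3}$, from an interval longer than $n^{-2}$.

Set $Y_J=y$ and $Y_{t-1}=Y_t+\sqrt3s_t\zeta_t$, with fresh standard Gaussian vectors $\zeta_t$. Then $Y_t=\sum_jZ_j+s_t\xi_t$, where $\xi_t$ is standard Gaussian and independent of $Z=(Z_1,\dots,Z_m)$.

Start with an arbitrary heavy center $a_j^0$ for each source. For $t=0,\dots,J$, run the following *stage*.

1. Let $\mathcal W_j^t$ be the union of the heavy cells of source $j$ whose centers are within $r_t$ of $a_j^t$. Let $\pi_t$ be the measure (7) with these windows, observation $Y_t$ and noise level $s_t$.
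2. Draw $z_j\sim p_j(\cdot\mid\mathcal W_j^t)$ independently. Perform $T=\lceil C_3md\ell\rceil$ random-scan Gibbs updates for $\pi_t$, and call the result $z^t$.
3. If $t<J$, let $a_j^{t+1}$ be the heavy center $c$ of source $j$ that maximizes
$$-\frac12\Big\|Y_{t+1}-\sum_{i\ne j}z_i^t-c\Big\|^2+s_{t+1}^2\omega_c,\tag{8}$$
where the $\omega_c$ are fresh uniform variables on $[0,1]$.

The sampler returns $z^J$.

**Step 2: correctness.** Each window has diameter at most $2r_t+2h\le D_t:=140s_t\sqrt\ell$. Since $\delta D_t^2/s_t^2\le140^2c_0$, Lemma 4.1 applies to every $\pi_t$.

Let $\mathcal F_t$ be generated by $Y_0,\dots,Y_t$ and the computation up to the choice of $a^t$. These objects are functions of $Y_t$ and of randomness independent of $(Z,Y_t)$. Hence the law of $Z$ given $\mathcal F_t$ is the posterior given $Y_t$. Define

$$E_t:=\{Z_j\in\mathcal W_j^t\text{ for all }j\}.$$

Given $\mathcal F_t$ and $E_t$, the law of $Z$ is exactly $\pi_t$.

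Call stage $t$ *regular* if

$$\Big\|Y_t-\sum_jz_j\Big\|\le210\,s_t\sqrt{d\ell}\quad\text{for all }z\in\prod_j\mathcal W_j^t.\tag{9}$$

This event belongs to $\mathcal F_t$. It holds on $E_t\cap\{\|\xi_t\|\le\rho\}$, because Assumption 2.2 gives $\|\sum_j(Z_j-z_j)\|\le\sqrt{2m}\,D_t$.

In a regular stage, the initial law has density at most $e^{Cd\ell}$ with respect to $\pi_t$. The Gibbs kernel is positive semidefinite. By Lemma 4.1(a), the conditional law of $z^t$ is therefore within

$$e^{Cd\ell}\Big(1-\frac1{2m}\Big)^T\le n^{-12}$$

of $\pi_t$ in total variation, for large $C_3$. Moreover, $z^t$ and $Z$ are conditionally independent given $\mathcal F_t$.

We now show that $E_t$ implies $E_{t+1}$ with high probability. Write $s=s_{t+1}$. Consider the pairs $(j,u)$ in which $u$ is a unit vector along the difference of two centers of source $j$. There are at most $n^3$ such pairs. By (4), the function $f(z)=\langle u,\sum_{i\ne j}z_i\rangle$ satisfies the hypothesis of Lemma 4.1(b) with $v=\delta D_t$. For small $c_0$, we have $13\ell\delta D_t\le s\sqrt\ell$.

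Apply Lemma 4.1(b) with $\theta=13\ell$, the Gaussian tail bound, and a union bound. Outside an event of probability $Cn^{-10}$, the event $E_t$ implies that every pair satisfies

$$\Big\langle u,\sum_{i\ne j}(Z_i-z_i^t)\Big\rangle\le s\sqrt\ell,\qquad\langle u,\xi_{t+1}\rangle\le6\sqrt\ell.\tag{10}$$

Assume $E_t$ and (10). Let $c$ be the center of the cell containing $Z_j$, which is heavy, and let $a=a_j^{t+1}$. Put

$$w=Y_{t+1}-\sum_{i\ne j}z_i^t-c=(Z_j-c)+s\xi_{t+1}+\sum_{i\ne j}(Z_i-z_i^t).$$

Maximality in (8) gives $\|w-(a-c)\|^2\le\|w\|^2+2s^2$. Therefore

$$\|a-c\|^2\le2\langle w,a-c\rangle+2s^2\le16s\sqrt\ell\,\|a-c\|+2s^2 .$$

It follows that $\|a-c\|\le17s\sqrt\ell\le r_{t+1}$. Thus $E_{t+1}$ holds.

Since $r_0\ge2$, the first windows contain all heavy cells. So $\mathbb P(E_0^c)\le mNn^{-10}\le n^{-8}$. Summing over the stages, with probability at least $1-Cn^{-8}$ every $E_t$ holds and every stage is regular.

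The total variation distance between $\pi_J$ and the full posterior is $\mathbb P(E_J^c\mid\mathcal F_J)$. By convexity of total variation,

$$\mathbb E_y\,\mathsf{TV}\big(\mathrm{law}(z^J\mid y),\,\mathrm{law}(Z\mid y)\big)\le Cn^{-8}.\tag{11}$$

**Step 3: each draw is a finite argmax.** We use the Poisson representation of sampling (Maddison et al., 2014). A Gibbs update of source $j$ draws from the law proportional to $e^{\psi(v)}\mathbb 1_{\mathcal W^t_j}(v)\,p_j(\mathrm dv)$, where

$$\psi(v)=\frac{\langle w,v\rangle-\|v\|^2/2}{s_t^2},\qquad w=Y_t-\sum_{i\ne j}z_i .$$

The initial draws of a stage are the case $\psi=0$.

For each heavy cell $\mathcal C$, take a fresh Poisson process $\tau_{\mathcal C,1}<\tau_{\mathcal C,2}<\cdots$ of rate $p_j(\mathcal C)$. Attach independent marks $v_{\mathcal C,i}\sim p_j(\cdot\mid\mathcal C)$. Over the cells in the window, the points $(v,\tau e^{-\psi(v)})$ form a Poisson process with intensity $e^\psi\mathbb 1_{\mathcal W_j^t}\,p_j\otimes\mathrm{Leb}$. Hence the mark that maximizes $\psi(v)-\log\tau$ has exactly the required law. The ratio of the first two arrival times of a Poisson process is uniform, so the gap between the two largest values of $\psi(v)-\log\tau$ is a standard exponential variable.

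In a regular stage, (9) shows that $\psi$ varies on each cell of the window by at most $420h\sqrt{d\ell}/s_t\le1$. Keep only the first $i_0=\lceil30\ell\rceil$ points of each cell. A discarded point of $\mathcal C$ can win only if $\tau_{\mathcal C,i_0+1}\le e\,\tau_{\mathcal C,1}$. This has probability $(1-1/e)^{i_0}\le n^{-13}$.

Call each draw, and each maximization (8), a *selection*. There are at most $Cd^2\ell^2\le Cn^3$ selections. In a regular stage, each selection has the following properties except with conditional probability $Cn^{-12}$.

- Truncation does not change the winner.
- The winner leads by at least $s^2n^{-14}\ge n^{-17}$, where $s$ is the noise level of the selection and scores are written as $s^2(\psi-\log\tau)$ or as in (8). For (8), this follows from a union bound over pairs of uniform variables.
- Every retained arrival time satisfies $|\log\tau|\le30\ell$. This holds because the rates lie in $[n^{-10},1]$.

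Also, all $\|\zeta_t\|\le\rho$ except with probability $Jn^{-12}$.

**Step 4: realization by a ReLU network.** Fix all the random choices: the vectors $\zeta_t$, the scan order, the marks, the arrival times and the variables $\omega_c$. Their joint law does not depend on $y$ or on $\sigma\in\Sigma_b$. Now $Y_t$ and $s_t^2$ are linear in the network input $(y,\sigma,\sigma^2)$.

The score $s_t^2(\psi(v)-\log\tau)$ of each retained candidate is affine in this input and the current $z_i$. The same is true of (8), after dropping the quadratic term common to all candidates.

To enforce the window, subtract from each candidate in the cell with center $c$ the penalty

$$n^{C_4}\,\mathrm{ReLU}\big(\|c\|^2-2\langle c,a_j^t\rangle+\|a_j^t\|^2-r_t^2\big).$$

Its argument is affine in the stored pair $(a_j^t,\|a_j^t\|^2)$. The penalty is zero inside the window. By the choice of $r_t$, it is at least $n^{C_4-6}$ outside. In a regular stage the unpenalized scores are bounded by a fixed power of $n$, so a large $C_4$ excludes every outside candidate.

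Given scores $\theta_i$, compute $\theta_*=\max_i\theta_i$ exactly with a binary tree of ReLU units, and set

$$e_i=\mathrm{ReLU}\big(1-n^{17}(\theta_*-\theta_i)\big).$$

When the winner leads by at least $n^{-17}$, the vector $(e_i)$ is its indicator. Linear combinations of the $e_i$ then return the winning vector and its squared norm exactly.

A selection has at most $Ni_0$ candidates. It uses depth $O(\ell)$ and $O(Ni_0(d+\ell))$ weights. Carrying the input and the state through it takes $O(md\ell)$ further weights, using $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. The total is $O(Nd^2\ell^2)$ weights per selection.

The whole sampler therefore has depth $O(d^2\ell^3)$ and $O(Nd^4\ell^4)$ nonzero parameters. These are bounded by $n^{C_1}$ whenever the bounds on $\log\tau$ and $\zeta_t$ in Step 3 hold. The network reproduces $z^J$ except with probability $Cn^{-8}$.

**Step 5: averaging.** Run $R$ independent copies in parallel, and let $\phi$ output the average of their values of $\sum_jz_j^J$. If a bound on $\log\tau$ or $\zeta_t$ fails in any copy, take $\phi=0$ instead. In both cases $\phi$ belongs to the stated class.

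By (11) and $R\le n$, we can couple the copies with conditionally independent posterior draws $\widetilde X_1,\dots,\widetilde X_R$, with failure probability at most $Cn^{-7}$. Each $\widetilde\xi_i=(y-\widetilde X_i)/\sigma$ is marginally standard Gaussian. By (2), clipping is inactive except with probability $Rn^{-12}$. Thus, outside an event of probability $Cn^{-7}$,

$$g_\phi(y,\sigma)=\frac1R\sum_i\widetilde\xi_i .$$

This average has conditional mean $g^{p^\star}(y,\sigma)$ and mean squared error at most $d/R$. By Cauchy–Schwarz and $\mathbb E\|g^{p^\star}\|^4\le3d^2$, the exceptional event contributes at most $C\rho^2n^{-7/2}\le d/R$.

Averaging over $\sigma\in\Sigma_b$ gives $\mathbb E\,\mathcal E_b^{p^\star}(g_\phi)\le2d/R$. Some realization of the random choices attains this bound. ∎

### A.3. Proof of Proposition 3.3

Condition on the subspace chosen by each source. Then $X=Ax$, where $x$ is uniform on a product of $m$ unit balls of $\mathbb R^k$. By Assumption 2.2, $\|Au\|\ge\|u\|/\sqrt2$ for all $u$.

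Fix $y\in\mathbb R^d$, and let $Ax_0$ be its projection onto the range of $A$. The event $\|X-y\|\le r$ implies $\|x-x_0\|\le\sqrt2\,r$. Comparing volumes,

$$\mathbb P(\|X-y\|\le r)\le\frac{(\sqrt2\,r)^{mk}\,\Gamma(k/2+1)^m}{\Gamma(mk/2+1)}\le\Big(\frac{2\sqrt e\,r}{\sqrt m}\Big)^{mk}.$$

Here we used $\Gamma(k/2+1)\le k^{k/2}$ and $\Gamma(a+1)\ge(a/e)^a$.

Take $r=\sqrt m\,(2n)^{-1/(mk)}/(2\sqrt e)$. A union bound over $\mathcal S$ gives $\mathbb E\operatorname{dist}(X,\mathcal S)\ge r/2$. Since distance to $\mathcal S$ is 1-Lipschitz and $4\sqrt e<7$, we obtain (6).

For the second claim, the support of $p^\star$ lies in $M^m$ subspaces of dimension $mk$. For each such subspace $V$ and every point $x$, convexity and symmetry give

$$\mathbb E\operatorname{dist}(x+\tau\xi,V)\ge\tau\,\mathbb E\operatorname{dist}(\xi,V)\ge\tau\sqrt{d-mk-1}.$$

These distances are $\tau$-Lipschitz in $\xi$. Taking their minimum over $V$ therefore loses at most $\tau\sqrt{2m\log M}$ in expectation. Hence $W_1(\mu,p^\star)\ge\tau\sqrt d/2$.

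With $\mathcal S$ the set of Gaussian centers, the first term in (6) is at most $\tau\sqrt d\le2W_1(\mu,p^\star)$. The claim follows. ∎

### A.4. Proof of Proposition 4.2

Write $\mathcal E(\phi)=\mathcal E_b^q(g_\phi)$ and $\bar g=\mathsf{clip}(g^q)$. By Jensen's inequality and (2), $\mathcal E_b^q(\bar g)\le1/n$.

Let $F_\phi(x)$ be the loss of $g_\phi$ at the training point $x$ minus that of $\bar g$. Then $|F_\phi|\lesssim\rho^2$ and $|\mathbb EF_\phi-\mathcal E(\phi)|\le1/n$. Factoring the difference of squares and applying Cauchy–Schwarz gives

$$\mathbb EF_\phi^2\lesssim\rho^2\big(\mathcal E(\phi)+1/n\big).$$

Let $P_n$ denote the empirical average. By Bernstein's inequality, for fixed $\phi$ and $u\ge1$, with probability at least $1-2e^{-u}$,

$$|P_nF_\phi-\mathcal E(\phi)|\le\tfrac12\mathcal E(\phi)+C\rho^2u/n.\tag{12}$$

We make this uniform with the usual parameter grid (Schmidt-Hieber, 2020, Lemma 5). A network with at most $S\le n$ nonzero parameters has hidden width at most $S$, after deleting units that are identically zero. There are at most $n^{C(S+1)}$ choices of depth and sparsity pattern. On inputs of norm at most $n^3$, the output is $n^{CL}$-Lipschitz in the parameters. Hence $\mathcal{NN}(L,S,B)$ has an $n^{-4}$-cover on those inputs, of log-cardinality at most $C(S+1)L\ell$.

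The inputs have norm at most $n^3$ whenever $\|\xi\|\le\rho$. By (2), passing to the cover changes $F_\phi$ and $\mathcal E(\phi)$ by $O(\rho^2/n)$.

Apply (12) with $u=C'(S+1)L\ell$, and take a union bound over $0\le S\le n$ and the covers. For large $C_2$, with probability at least $1-1/n$, every $\phi\in\mathcal{NN}(L,n,B)$ satisfies

$$|P_nF_\phi-\mathcal E(\phi)|\le\tfrac12\mathcal E(\phi)+\kappa(|\phi|_0+1)/n .$$

On this event, the minimality in (5) gives

$$\tfrac12\mathcal E(\widehat\phi_b)\le P_nF_{\widehat\phi_b}+\frac{\kappa(|\widehat\phi_b|_0+1)}n\le P_nF_\phi+\frac{\kappa(|\phi|_0+1)}n\le\tfrac32\mathcal E(\phi)+\frac{2\kappa(|\phi|_0+1)}n .$$

The complementary event contributes at most $4\rho^2/n\le\kappa/n$ to the expectation. ∎

### A.5. Proof of Proposition 4.3

**Error within one block.** Let $\mu_\gamma=\mathbb E[X\mid U_\gamma]$, which is a martingale. The function $e(\gamma)=\mathbb E\|X-\mu_\gamma\|^2$ is nonincreasing and at most $d/\gamma$.

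In block $b$, let $\gamma_i=\bar\sigma_b^{-2}(1+\lambda)^i$. On $[\gamma_i,\gamma_{i+1}]$, Algorithm 1 replaces the drift of (3) by

$$\widehat\mu_i=U_{\gamma_i}/\gamma_i-\gamma_i^{-1/2}g_b\big(U_{\gamma_i}/\gamma_i,\gamma_i^{-1/2}\big).$$

Start both processes from the true marginal. Conditionally on the state at the start of a step, both drifts are bounded, so Girsanov's theorem applies step by step. Orthogonality of martingale increments then gives

$$\mathsf{KL}\le\frac12\sum_i\int_{\gamma_i}^{\gamma_{i+1}}\Big(e(\gamma_i)-e(\gamma)+\mathbb E\|\mu_{\gamma_i}-\widehat\mu_i\|^2\Big)\mathrm d\gamma\le2\lambda d+\frac32\mathcal E_b^q(g_b).$$

The first part telescopes, because each step has length at most $4\lambda\bar\sigma_b^{-2}$. The second part uses $\gamma_{i+1}-\gamma_i=\lambda\gamma_i$ and $\lambda I\le3$.

**Combining the blocks.** Let $H_b$ be the projected output law of the process that starts from $q_{\bar\sigma_1}$, follows (3) through block $b$, and follows Algorithm 1 afterwards.

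Couple $H_{b-1}$ and $H_b$ so that they share their state at the start of block $b$. Couple the endpoints of that block maximally, and use common noise afterwards. By Pinsker's and Jensen's inequalities, the outputs differ with probability at most

$$C\Big(1\wedge\sqrt{\mathcal E_b^q(g_b)+d/\sqrt n}\Big).$$

From block $b$ onward, the learned drifts have total norm at most $6\rho\bar\sigma_b$. The injected noise is Gaussian with variance at most $4\bar\sigma_b^2$ per coordinate. An exact block has increment $\mathcal N(0,\frac34\bar\sigma_b^2I_d)$.

By (2), both unprojected outputs lie within $10\rho\bar\sigma_b$ of the shared state, except with probability $3n^{-12}$. The projected outputs are always within $2d$ of each other. Thus $W_1(H_{b-1},H_b)$ is at most a constant times the $b$-th summand in the statement, plus $6dn^{-12}$.

Finally, $W_1(H_K,q)\le\bar\sigma_{K+1}\sqrt d\le\sqrt d/n$. Convexity of KL gives

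$$\mathsf{KL}\big(q_{\bar\sigma_1}\,\|\,\mathcal N(0,\bar\sigma_1^2I_d)\big)\le d^2/(2n^2),$$

so $W_1(\widehat q,H_0)\le d^2/n$. The triangle inequality completes the proof. ∎

## B. Proof of Lemmas

### B.1. Proof of Lemma 4.1

**Part (a).** Let $Q_jf=f-\mathbb E_\pi[f\mid z_{-j}]$, and let $\mathcal D=\sum_jQ_j$. The Gibbs kernel is $\mathrm{Id}-\mathcal D/m$.

Draw $z\sim\pi$. Given $z$, draw $z_j'\sim\pi(\cdot\mid z_{-j})$ independently for each $j$. For bounded $f$, put $\nabla_jf=f(z)-f(z_j',z_{-j})$. Then

$$\mathbb E(\nabla_jf)^2=2\|Q_jf\|^2,\qquad\langle Q_if,Q_jf\rangle=\mathbb E[\nabla_if\,\nabla_jf]\quad(i\ne j).$$

*A symmetrization.* Fix $i\ne j$ and condition on the other coordinates of $z$. Let $G_{ij}$ be the density of the conditional law of $(z_i,z_j)$ with respect to the product of its two marginals. With respect to two copies of these marginals, the quadruple $(z_i,z_j,z_i',z_j')$ has density

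$$G_{ij}(z_i,z_j)\,G_{ij}(z_i',z_j)\,G_{ij}(z_i,z_j').$$

After multiplication by $G_{ij}(z_i',z_j')$, this density is invariant under each of the swaps $z_i\leftrightarrow z_i'$ and $z_j\leftrightarrow z_j'$. The average of $\nabla_if\,\nabla_jf$ over the four resulting arrangements is

$$\tfrac14\big(f(z_i,z_j)-f(z_i',z_j)-f(z_i,z_j')+f(z_i',z_j')\big)^2\ge0 .$$

Hence $\mathbb E[G_{ij}(z_i',z_j')\nabla_if\,\nabla_jf]\ge0$. Define $\Gamma_{ij}=1-G_{ij}(z_i',z_j')$ for $i\ne j$, and $\Gamma_{ii}=0$. We obtain

$$\|\mathcal Df\|^2\ge\sum_j\|Q_jf\|^2+\mathbb E\sum_{i\ne j}\Gamma_{ij}\nabla_if\,\nabla_jf.\tag{13}$$

*Bounding $\Gamma$.* Fix $z$ and $z'$, and let $u_j=(z_j'-z_j)/s$. Let $\nu_j$ be the conditional law of $u_j$ given $z$, and let $v_j\sim\nu_j$ be independent.

Expand the square in (7) around $z$. In these shifted and scaled coordinates, the conditional law of the pair $(i,j)$ is proportional to $e^{-\langle x,x'\rangle}\nu_i(\mathrm dx)\nu_j(\mathrm dx')$. Therefore

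$$G_{ij}(z_i',z_j')=\frac{e^{-\langle u_i,u_j\rangle}\,\mathbb E_ve^{-\langle v_i,v_j\rangle}}{\mathbb E_ve^{-\langle u_i,v_j\rangle}\,\mathbb E_ve^{-\langle v_i,u_j\rangle}} .$$

All four inner products have magnitude at most $\beta$. For $|V|\le1$ we have $\log\mathbb Ee^{-V}=-\mathbb EV+O(\mathbb EV^2)$. It follows that $|\Gamma_{ij}-\Lambda_{ij}|\le C\Theta_{ij}$, where

$$\Lambda_{ij}=\mathbb E_v\langle u_i-v_i,\,u_j-v_j\rangle,$$

$$\Theta_{ij}=\mathbb E_v\big[\langle u_i,u_j\rangle^2+\langle u_i,v_j\rangle^2+\langle v_i,u_j\rangle^2+\langle v_i,v_j\rangle^2\big].$$

Set the diagonals of both matrices to zero. Each of $su_j$, $sv_j$ and $s(u_j-v_j)$ is a chord of $\mathcal W_j$. Assumption 2.2 thus gives $\|\Lambda\|_{\mathrm{op}}\le\beta$. By (4), the symmetric matrix $\Theta$ has row sums at most $4\beta^2$. Consequently, for small $\beta$,

$$\|\Gamma\|_{\mathrm{op}}\le\beta+C\beta^2\le1/4 .$$

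*Conclusion.* Inequality (13) now gives

$$\|\mathcal Df\|^2\ge\frac12\sum_j\|Q_jf\|^2=\frac12\langle f,\mathcal Df\rangle .$$

By density this holds on $L^2(\pi)$, so $\mathcal D$ has no spectrum in $(0,1/2)$. Its kernel consists of the constants, because $\pi$ is equivalent to a product measure. This proves (a).

**Part (b).** We use the argument of Aida & Stroock (1994). By (a) and the exchangeability of $z_j$ and $z_j'$,

$$\operatorname{Var}_\pi F\le2\sum_j\mathbb E(\nabla_jF)_+^2 .$$

Center $f$, and let $\varphi(\alpha)=\mathbb E_\pi e^{\alpha f}$. Apply the inequality to $F=e^{\alpha f/2}$, using $(e^a-e^b)_+\le e^a(a-b)_+$. This gives

$$\varphi(\alpha)\le(1-\alpha^2v^2/2)^{-1}\varphi(\alpha/2)^2\qquad(|\alpha|\le1/v).$$

Iterating,

$$\varphi(\pm1/v)\le\prod_{i\ge0}(1-4^{-i}/2)^{-2^i}<4 .$$

Markov's inequality applied to $e^{(f(z)-f(z'))/v}$ proves (b). ∎

### B.2. Proof of Lemma 4.4

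Fix $\sigma\in\Sigma_b$. Couple $X\sim p$ and $X'\sim q$ with $\mathbb E\|X-X'\|^2\le\eta^2$. Define two laws on $(X,X',Y)$: under $\mathbb P$, let $Y=X+\sigma\xi$, and under $\mathbb Q$, let $Y=X'+\sigma\xi$. Their Hellinger distance $H$ satisfies

$$H^2:=\int\big(\sqrt{\mathrm d\mathbb P}-\sqrt{\mathrm d\mathbb Q}\big)^2\le\mathsf{KL}(\mathbb P\|\mathbb Q)\le\frac{\eta^2}{2\sigma^2}.$$

Let $\Delta=g(Y,\sigma)-\mathsf{clip}((Y-X)/\sigma)$, so that $\|\Delta\|\le2\rho$. Define

$$v=\mathbb E_{\mathbb Q}[\Delta\mid Y],\qquad a^2=\mathbb E_{\mathbb Q}\|v\|^2,\qquad a_0^2=\mathbb E_{\mathbb P}\big\|\mathbb E_{\mathbb P}[\Delta\mid Y]\big\|^2 .$$

By (2) and the 1-Lipschitz property of $\mathsf{clip}$,

$$a_0\le\|g-g^p\|_{L^2(p_\sigma)}+n^{-1/2},\qquad\|g-g^q\|_{L^2(q_\sigma)}\le a+\eta/\sigma+n^{-1/2}.\tag{14}$$

Since $\mathrm d\mathbb P\le2\,\mathrm d\mathbb Q+2(\sqrt{\mathrm d\mathbb P}-\sqrt{\mathrm d\mathbb Q})^2$, we have $\mathbb E_{\mathbb P}\|v\|^2\le2a^2+8\rho^2H^2$.

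For $f=\langle v,\Delta\rangle$, Cauchy–Schwarz gives

$$a^2=\mathbb E_{\mathbb Q}f\le\mathbb E_{\mathbb P}f+H\sqrt{2\mathbb E_{\mathbb P}f^2+2\mathbb E_{\mathbb Q}f^2}\lesssim(a+\rho H)(a_0+\rho H).$$

Hence $a\lesssim a_0+\rho H$. Combine this with (14), square, and average over $\sigma\in\Sigma_b$. ∎
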